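\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem*{rem}{Remark}

\numberwithin{equation}{section}

\newcommand{\supp}{\mathop\mathrm{supp}\nolimits}
\newcommand{\intr}{\mathop\mathrm{Int}\nolimits}
\newcommand{\graph}{\mathop\mathrm{gr}\nolimits}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\pt}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Three-strand hairpins and the undecidability of supports of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that no algorithm decides whether the union of the graphs of three increasing piecewise linear homeomorphisms of $[0,1]$ with rational vertices is the support of a copula, even when the union is known to contain such a support. For two homeomorphisms the question is decidable. Among unions of two continuous piecewise linear graphs with rational vertices, not assumed monotone, no algorithm separates the supports of complete dependence copulas from the sets that are not the support of any copula. Hence no effective list of decidable conditions completes the necessary conditions given by essential closures to a characterization.
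\end{abstract}

\end{frontmatter}

\section{Introduction}

Which closed subsets of the unit square are supports of doubly stochastic measures is an old question. The closed sets that \emph{contain} a support are described by a marriage condition due to Strassen \cite{Strassen} and Kellerer \cite{Kellerer}; see \cite[Proposition 6]{CW} for a recent account. Less is known about the sets that \emph{are} supports. There are results on extreme measures \cite{HW}, on implicit dependence \cite{Implicit} and on fractal supports \cite{DFT}. The best understood case is that of two graphs \cite{SS}, and especially of hairpins, which consist of two increasing graphs and are governed by a functional equation \cite{ST,KMST,DuFT}.

Ruankong and Sumetkijakan \cite{RS} obtained necessary conditions in every dimension by means of essential closures. They also expressed the support of a complete dependence copula as the essential closure of a graph. They observed that some hairpins satisfy their conditions without being supports. It is natural to ask whether further conditions could close this gap, at least for sets made of finitely many line segments.

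We prove that no effective list of decidable conditions can do so, and that the difficulty begins one step beyond hairpins. All sets below have rational vertices. For a polygonal hairpin, the classical functional equation yields a decision procedure. With a third increasing strand, the problem is undecidable (Theorem \ref{three}). It is also undecidable for two continuous polygonal graphs that need not be monotone, and in that case the positive instances can be taken to be supports of complete dependence copulas (Theorem \ref{two}). Every set we construct satisfies the necessary conditions of \cite{RS} and the marriage condition. Only the question of whether the whole set can receive mass is undecidable. The conclusion extends to all dimensions (Corollary \ref{nolist}). Laczkovich \cite{Lacz} showed that a polygon can already have a perfect matching and no measurable one, but we have found no undecidability theorem for supports of copulas in the literature.

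The proof runs a computation along the scales $2^{-i}3^{-j}t$ and records it in a set for which the marriage condition is tight, unless the computation halts. It borrows several ideas. The simulation of circuits by flows of geometrically decreasing size goes back to Goldschlager, Shaw and Staples \cite{GSS}. Running many copies of a Turing machine in zones that grow at each other's expense is a technique from cellular automata \cite{BPT}. Sums of jumps along an orbit of a rotation come from discrepancy theory \cite{Oren}. Our way of packing many maps into one strand resembles the two-generator embedding of Higman, Neumann and Neumann \cite{HNN}.

Section 2 fixes the terminology. In Section 3 we introduce circle networks, state a proposition about them and deduce the main results. Section 4 contains the proof of that proposition.

\section{Preliminaries}

\subsection{Copulas and essential closures}

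We identify a $k$-copula $C$ with its probability measure on $[0,1]^k$, all of whose one-dimensional marginals equal Lebesgue measure $\lambda$. A closed set $S$ \emph{carries} $C$ if $\supp C\subseteq S$. A \emph{complete dependence copula} is the law of $(U,f(U))$, where $U$ is uniform on $[0,1]$ and $f$ is a $\lambda$-preserving Borel function. Identities between densities are understood almost everywhere, and $\chi_A$ is the indicator of $A$.

\begin{defn}[\cite{RS}]
The \emph{$d$-essential closure} of $A\subseteq\mathbb{R}^k$ consists of the points $x$ such that, for every open $G\ni x$, the projection of $G\cap A$ onto some $d$ of the coordinates has positive outer Lebesgue measure. A set equal to its $d$-essential closure is \emph{$d$-essentially closed}.
\end{defn}

\begin{thm}[{\cite[Sections 3.2 and 3.3]{RS}}]\label{known}
The support of a copula is $1$-essentially closed, and none of its nonempty relatively open subsets lies in a hyperplane perpendicular to an axis. If the copula is the law of $(\mathbf{U},\mathcal{F}(\mathbf{U}))$, with $\mathcal{F}$ Borel and the law of $\mathbf{U}$ equivalent to Lebesgue measure on $[0,1]^n$, then the support is $n$-essentially closed and has local Hausdorff dimension at least $n$.
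\end{thm}

We call a Borel subset of an interval or a circle \emph{essentially dense} if it meets every nondegenerate subinterval in positive measure. For a subset of $[0,1]$, this says that its $1$-essential closure is $[0,1]$.

\begin{lemma}\label{split}
For every $N$, an essentially dense set $G\subseteq[0,1]$ contains $N$ pairwise disjoint essentially dense sets.
\end{lemma}

\begin{proof}
Enumerate the pairs $(I,l)$ with $I$ a rational interval and $1\le l\le N$. For each pair in turn, choose a compact nowhere dense subset of $G\cap I$ of positive measure, disjoint from the earlier choices. This is possible because those choices miss a subinterval of $I$. For each $l$, take the union over $I$.
\end{proof}

\subsection{Polygonal functions and machines}

\begin{defn}
A function is \emph{polygonal} if it is continuous and piecewise affine, with finitely many pieces, nonzero slopes and rational vertices. A \emph{strand} is the graph of an increasing polygonal homeomorphism of $[0,1]$. A \emph{step function} has finitely many rational breakpoints, and its values are rational numbers or letters of a finite alphabet.
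\end{defn}

These objects have finite descriptions and so can be given to an algorithm. If $f$ is piecewise affine with nonzero slopes, the image of the measure $w\,d\lambda$ under $f$ has density
\[
f_*w(y)=\sum_{x\in f^{-1}(y)}\frac{w(x)}{|f'(x)|}.
\]

\begin{lemma}\label{weights}
Let $f_1,\dots,f_s\colon[0,1]\to[0,1]$ be polygonal, with graphs that are pairwise disjoint over $(0,1)$, and let $S=\bigcup_i\graph f_i$. The copulas carried by $S$ correspond to the Borel functions $q_1,\dots,q_s\ge0$, called weights, with
\[
\sum_i q_i=1,\qquad \sum_i (f_i)_*q_i=1 .
\]
The support is $S$ if and only if every set $\{q_i>0\}$ is essentially dense.
\end{lemma}

\begin{proof}
The first marginal of the part of a copula on $\graph f_i$ is at most $\lambda$; let $q_i$ be its density. The two equations say that the marginals are uniform. The last assertion holds because, for $0<x<1$, small neighborhoods of $(x,f_i(x))$ meet only the $i$-th graph.
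\end{proof}

\begin{ex}
Let $S$ be the union of the diagonal and a strand lying above it over $(0,1)$. If uniform variables satisfy $(U,V)\in S$, then $V\ge U$, and so $V=U$ almost surely. Thus $S$ carries a copula but is not the support of one.
\end{ex}

A \emph{machine} is a deterministic Turing machine that starts on the leftmost cell of a blank one-sided tape and never tries to leave the tape. We use the classical fact that the set of machines that do not halt is not recursively enumerable.

\section{Circle networks and the main results}

\subsection{Circle networks}

Let $\T=\mathbb{R}/\mathbb{Z}$.

\begin{defn}
A \emph{circle network} consists of a step function $b$ on $\T$ and orientation-preserving polygonal homeomorphisms $\phi_1,\dots,\phi_n$ of $\T$, each having a rational fixed point. A \emph{flow} is a tuple $w=(w_1,\dots,w_n)$ of bounded real Borel functions on $\T$. Its \emph{divergence} is
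\[
\partial w=\sum_{j=1}^n\bigl(w_j-(\phi_j)_*w_j\bigr).
\]
A \emph{solution} is a nonnegative flow with $\partial w=b$.
\end{defn}

One may think of $w_j(z)$ as the density of mass sent from $z$ to $\phi_j(z)$. The proof of the next proposition is postponed to Section \ref{proof}.

\begin{prop}\label{network}
From a machine $\M$ one can compute a circle network and a finite set $Q\subseteq\mathbb{Q}$ with the following properties.
\begin{enumerate}
\item There is a solution with values in $Q$.
\item If $\M$ halts, there is a solution $w$ with values in $Q$ for which every set $\{w_j>0\}$ is essentially dense.
\item If $\M$ does not halt, there is a Borel set $A\subseteq\T$ such that $\int_A b\,d\lambda=0$ and $\phi_j(A)\subseteq A$ for all $j$, and some $\phi_j$ maps a point of $\intr(\T\setminus A)$ into $\intr A$.
\end{enumerate}
\end{prop}

\subsection{Supports with two or three strands}

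We begin with hairpins. The following is an effective form of the functional equation method of \cite{SS,ST}, included to show that three is the least possible number of strands in Theorem \ref{three}.

\begin{prop}\label{hairpin}
It is decidable whether a union of two strands is the support of a copula.
\end{prop}

\begin{proof}
Let the union be $S=\graph f_1\cup\graph f_2$. Passing to the minimum and the maximum, assume $f_1\le f_2$. If $f_1(x)=f_2(x)=y$, then a copula carried by $S$ gives the same mass to $[0,x]\times[0,1]$ and $[0,1]\times[0,y]$, so $x=y$. This necessary condition can be checked. When it holds, $S$ consists of pieces of the diagonal and finitely many blocks in squares along the diagonal, which can be treated separately. So assume $f_1<f_2$ on $(0,1)$.

Put $\phi=f_2^{-1}\circ f_1$, so that $\phi(x)<x$ on $(0,1)$. The equation for the weights $q$ and $1-q$ is
\begin{equation}\label{feq}
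q=f_1'-\phi'+\phi'\cdot(q\circ\phi).
\end{equation}
Choose rational $0<a<c<1$ such that $f_1$ and $\phi$ are affine on $[0,a]$ and on $[c,1]$. On these two intervals \eqref{feq} reads $q-\alpha_i=s_i(q\circ\phi-\alpha_i)$, for $i=0$ and $i=1$ respectively, with rational $\alpha_i$ and $0<s_0<1<s_1$.

By iteration, a bounded solution equals $\alpha_0$ on $(0,a)$. Some iterate of $\phi$ takes $c$ below $a$, so finitely many applications of \eqref{feq} determine $q$ on $(0,c)$ as a step function. The intervals $\phi^{-k}[\phi(c),c)$, $k\ge1$, partition $[c,1)$, and on the $k$-th of them $q-\alpha_1=s_1^k(q\circ\phi^k-\alpha_1)$. Hence a bounded solution exists exactly when the computed function equals $\alpha_1$ on $[\phi(c),c)$. In that case $q$ is a known step function on $(0,1)$, and by Lemma \ref{weights} the set $S$ is a support exactly when $0<q<1$.
\end{proof}

\begin{thm}\label{three}
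From a machine $\M$ one can compute increasing polygonal homeomorphisms $f_1,f_2,f_3$ of $[0,1]$, with $f_1<f_2<f_3$ on $(0,1)$, and a positive integer $N$ such that $S=\graph f_1\cup\graph f_2\cup\graph f_3$ has the following properties.
\begin{enumerate}
\item $S$ carries a copula.
\item If $\M$ halts, then $S$ is the support of a copula.
\item If $\M$ does not halt, then $S$ is not the support of any copula.
\end{enumerate}
The copulas in (1) and (2) can be chosen with weights in $\frac1N\mathbb{Z}$ and $q_2,q_3>0$. In particular, it is undecidable whether a union of three strands is the support of a copula.
\end{thm}

\begin{proof}
We first work on the real line, where one strand will run through all the maps of a circle network and the other two will move mass between points that are equal modulo $1$.

Take the network and the set $Q$ from Proposition \ref{network}. For $1\le j\le n$, choose a rational $z_j\in[2j-2,2j-1)$ representing a fixed point of $\phi_j$. On $[z_j,z_j+1]$ let $F_1$ be the lift of $\phi_j$ that fixes $z_j$, and elsewhere let $F_1$ be the identity. Put $F_2(x)=x+1$ and $F_3(x)=x+2$. These are increasing homeomorphisms of $\mathbb{R}$ with $F_1<F_2<F_3$.

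Let $\gamma(x)=2^{-|\lfloor x\rfloor|}$. Let $\gamma_0$ vanish on the intervals $[z_j,z_j+1)$ and equal $\gamma$ elsewhere. Let $\tilde b$ equal $b$ on $[0,1)$ and vanish elsewhere. For a positive integer $L$ to be chosen, define
\[
\xi(x)=\gamma_0(x)+2L\gamma(x)+\tilde b(x),\qquad
\eta(y)=\gamma_0(y)+L\gamma(y-1)+L\gamma(y-2).
\]

Let $w$ be a solution with values in $Q$. Let $\tilde w$ equal the lift of $w_j$ on $[z_j,z_j+1)$ and vanish elsewhere, and put
\[
r(x)=(F_1)_*\tilde w(x+1)-\tilde w(x)+\tilde b(x),\qquad u(x)=\sum_{k\ge0}r(x-k).
\]
The function $r$ vanishes outside $[-1,2n)$, and $\sum_{k\in\mathbb{Z}}r(x+k)=b(x)-\partial w(x)=0$. Hence $u$ also vanishes outside $[-1,2n)$. Set
\[
p_1=\gamma_0+\tilde w,\qquad p_2=L\gamma+\tilde b-\tilde w-u,\qquad p_3=L\gamma+u .
\]
Since $u(x)-u(x-1)=r(x)$, we have
\begin{equation}\label{marg}
p_1+p_2+p_3=\xi,\qquad \sum_{i=1}^3(F_i)_*p_i=\eta .
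\end{equation}

The values of $\tilde w$ and $u$ lie in a finite set of rationals that can be computed from the network and $Q$. So we can compute an $L$ that makes $p_2,p_3>0$ for every such $w$. At least one such $w$ exists, so $\xi>0$ and $\int b\,d\lambda=0$. Outside $[-1,2n)$ the ratios $p_i/\xi$ are constant. We can therefore also compute an $N$ such that $p_i/\xi$ takes values in $\frac1N\mathbb{Z}$ for every such $w$.

The functions $\xi$ and $\eta$ have the same rational integral $m$. Define homeomorphisms $X,Y\colon\mathbb{R}\to(0,1)$ and maps $f_i$ by
\[
X(x)=\frac1m\int_{-\infty}^x\xi\,d\lambda,\qquad Y(y)=\frac1m\int_{-\infty}^y\eta\,d\lambda,\qquad f_i=Y\circ F_i\circ X^{-1}.
\]
Near $-\infty$, both $\xi$ and $\eta$ are constant multiples of $\gamma$, and $\gamma(x+1)=2\gamma(x)$. Thus $Y\circ F_i$ is a constant multiple of $X$ there, and $f_i$ is linear near $0$. In the same way $f_i$ is affine near $1$. In between it has finitely many computable rational vertices. So the $f_i$ extend to polygonal homeomorphisms of $[0,1]$.

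By \eqref{marg}, the functions $q_i=(p_i/\xi)\circ X^{-1}$ are the weights of a copula carried by $S$. This proves (1). If $\M$ halts, take $w$ from Proposition \ref{network}(2). Then $\{p_1>0\}$ is essentially dense, and Lemma \ref{weights} gives (2).

Suppose that $\M$ does not halt, and let $\tilde A\subseteq\mathbb{R}$ be the periodic lift of the set in Proposition \ref{network}(3). A copula carried by $S$ pulls back under $X\times Y$ to a measure $\mu$ on the graphs of the $F_i$, with marginal densities $\xi/m$ and $\eta/m$. Each $F_i$ maps $\tilde A$ into itself, so $\mu(\tilde A\times\tilde A^c)=0$. By the periodicity of $\tilde A$,
\[
\mu(\tilde A^c\times\tilde A)=\frac1m\int_{\tilde A}(\eta-\xi)\,d\lambda=-\frac1m\int_A b\,d\lambda=0 .
\]
But the graph of $F_1$ meets the interior of $\tilde A^c\times\tilde A$. So the support of the copula is a proper subset of $S$, which proves (3).
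\end{proof}

\begin{ex}
Apply Theorem \ref{three} to a machine that searches for a contradiction in ZFC. If ZFC is consistent, the resulting three strands do not form the support of a copula, and by G\"odel's second incompleteness theorem this cannot be proved in ZFC.
\end{ex}

\subsection{Supports of complete dependence copulas}

By \cite[Theorem 3.3.3]{RS}, the support of a complete dependence copula is the $1$-essential closure of the graph of a suitable version of its function. We now show that such essential closures cannot be recognized, even when they consist of two disjoint polygonal lines.

\begin{thm}\label{two}
From a machine $\M$ one can compute polygonal functions $g,h\colon[0,1]\to[0,1]$ with $g<h$ such that $S=\graph g\cup\graph h$ has the following properties.
\begin{enumerate}
\item $S$ carries a complete dependence copula.
\item If $\M$ halts, then $S$ is the support of a complete dependence copula.
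\item If $\M$ does not halt, then $S$ is not the support of any copula.
\end{enumerate}
\end{thm}

\begin{proof}
Take $f_1,f_2,f_3$ and $N$ from Theorem \ref{three}. Divide $[0,1]$ into $3N$ equal intervals $I_{i,l}$, where $i\in\{1,2,3\}$ and $l\in\mathbb{Z}/N\mathbb{Z}$. Let $\zeta$ be a continuous zigzag mapping each of them affinely onto $[0,1]$, and let $\zeta_{i,l}$ be its restriction to $I_{i,l}$. Define
\[
g=\tfrac23\,\zeta,\qquad h=\tfrac23+\tfrac13\,f_i\circ\zeta\quad\text{on }I_{i,l}.
\]
Since every $f_i$ fixes $0$ and $1$, the function $h$ is continuous and $g<h$.

For a Borel function $\beta\colon[0,1]\to[0,1]$, put
\begin{equation}\label{avg}
q_i=\frac1N\sum_l\beta\circ\zeta_{i,l}^{-1}.
\end{equation}
A change of variables gives, for $x,y\in(0,1)$,
\[
g_*(1-\beta)\bigl(\tfrac23x\bigr)=\frac12\Bigl(3-\sum_i q_i(x)\Bigr),\qquad
h_*\beta\bigl(\tfrac23+\tfrac13y\bigr)=\sum_i(f_i)_*q_i(y).
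\]
Thus $(1-\beta,\beta)$ are the weights of a copula on $S$ if and only if $(q_1,q_2,q_3)$ are the weights of a copula on the three strands. If $\{\beta>0\}$ is essentially dense, then so is every $\{q_i>0\}$. Hence (3) follows from Theorem \ref{three}(3).

Conversely, let $q_1,q_2,q_3$ be weights in $\frac1N\mathbb{Z}$ with $q_2,q_3>0$. Given Borel maps $o_i\colon(0,1)\to\mathbb{Z}/N\mathbb{Z}$, set $\beta(\zeta_{i,l}^{-1}(x))=1$ if the residue of $l-o_i(x)$ in $\{0,\dots,N-1\}$ is less than $Nq_i(x)$, and set $\beta=0$ otherwise. Then \eqref{avg} holds. The resulting copula is the law of $(U,f(U))$, where $f=h$ on $\{\beta=1\}$ and $f=g$ elsewhere. This proves (1).

If $\M$ halts, we may assume that each $G_i=\{q_i>0\}$ is essentially dense. Also $q_i<1$, because $q_2,q_3>0$. By Lemma \ref{split}, choose $o_i$ so that it takes every value on an essentially dense subset of $G_i$. For $x\in G_i$, the number $\beta(\zeta_{i,l}^{-1}(x))$ is $1$ when $o_i(x)=l$ and $0$ when $o_i(x)=l+1$. So $\{\beta=1\}$ and $\{\beta=0\}$ are both essentially dense, and Lemma \ref{weights} gives (2).
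\end{proof}

\begin{rem}
If complete dependence is not required, one can take $N=1$ and $\beta=q_i\circ\zeta$ on the $i$-th interval. So being a support is undecidable even when $g$ is one fixed function with three affine pieces and $h$ has three intervals of monotonicity.
\end{rem}

For $n,m\ge1$ and $S\subseteq[0,1]^2$, write
\[
S^{n,m}=\{(x,u,y,\dots,y)\in[0,1]^{n+m}\colon (x,y)\in S,\ u\in[0,1]^{n-1}\}.
\]
Say that an $(n+m)$-copula has \emph{type $(n,m)$} if it is the law of $(\mathbf{U},\mathcal{F}(\mathbf{U}))$ with $\mathbf{U}$ uniform on $[0,1]^n$ and $\mathcal{F}$ Borel. Both parts of Theorem \ref{known} apply to these copulas.

\begin{cor}\label{nolist}
Fix $n,m\ge1$. Consider an algorithm that receives a union $S$ of two polygonal graphs and may reject it, but need not terminate. Suppose that it never rejects when $S^{n,m}$ is the support of a copula of type $(n,m)$. Then it fails to reject some $S$ for which $S^{n,m}$ carries a copula of type $(n,m)$, satisfies all the conclusions of Theorem \ref{known}, and is not the support of any copula.
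\end{cor}

\begin{proof}
Let $S$ come from Theorem \ref{two}. Then $S^{n,m}$ is a finite union of graphs of affine maps over $n$-dimensional boxes, and no coordinate is constant on any of these graphs. So it satisfies the conclusions of Theorem \ref{known}.

If $S$ carries the copula of $(U,f(U))$, then $S^{n,m}$ carries that of the vector $(\mathbf{U},f(U_1),\dots,f(U_1))$. If the first has support $S$, the second has support $S^{n,m}$. Conversely, if $S^{n,m}$ is the support of a copula, then its projection $S$ is the support of a bivariate marginal.

Thus $S$ is never rejected when $\M$ halts, and $S^{n,m}$ is not a support when $\M$ does not halt. If $S$ were rejected for every machine that does not halt, those machines would be recursively enumerable.
\end{proof}

Any recursively enumerated list of decidable necessary conditions gives an algorithm of this kind: test the conditions in turn and reject when one fails. So no such list is sufficient, in any dimension.

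\section{Proof of the proposition on circle networks}\label{proof}

Fix a machine $\M$. We simulate it over an irrational rotation, rewrite the simulation as a scaling relation on $(0,1)$, and build the network from that relation.

\subsection{A computation over a rotation}

Let $\mathbb{S}=(0,\infty)/2^{\mathbb{Z}}$, a circle with Haar probability measure $\nu$, and let $R(s)=3s$. Since $\log_23$ is irrational, $R$ is minimal and ergodic. Starting from the arcs $W_0=[1,\frac54)$ and $K_0=[7,\frac{35}4)$, define
\[
W_{n+1}=W_n\setminus K_n,\qquad K_{n+1}=R(K_n\setminus W_n).
\]
The points of $W_n$ may be pictured as walls and those of $K_n$ as moving particles; a wall and a particle vanish when they meet. All these sets are finite unions of half-open arcs with rational endpoints, and $\nu(W_n)=\nu(K_n)$.

\begin{lemma}\label{walls}
For every integer $B\ge1$ there are $n\ge0$ and $s\in W_{n+2B}$ such that $R^is\notin W_n$ for $1\le i\le B$.
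\end{lemma}

\begin{proof}
First, no $W_n$ is empty. Put $d_n=\chi_{W_n}-\chi_{K_n}$. Then
\[
d_{n+1}-d_n=\chi_{K_n\setminus W_n}-\chi_{R(K_n\setminus W_n)},
\]
so the sum of the jumps of $d_n$ over the orbit $\{R^i1\colon i\in\mathbb{Z}\}$ does not depend on $n$. This sum is $1$, because $\frac54$, $7$ and $\frac{35}4$ are not on the orbit. Hence $\nu(W_n)=\nu(K_n)>0$.

Second, $\nu(W_n)\to0$. The decreasing intersections $W=\bigcap_nW_n$ and $K=\bigcap_nR^{-n}K_n$ have the same measure. For every $n\ge0$, the set $R^nK\subseteq K_n\setminus W_n$ is disjoint from $W$. By ergodicity, the common measure is zero.

Choose $m$ with $\nu(W_m)<1/B$. The set
\[
G=\{s\colon R^is\notin W_m\text{ for }1\le i\le B\}
\]
contains an arc. By minimality, there is an $L$ such that every point enters $G$ in at most $L$ steps. Put $n(i)=m+2B(L+1-i)$. Take $s_0\in W_{n(0)}$ and $0\le l\le L$ with $R^ls_0\in G$. Let $i$ be the largest index in $\{0,\dots,l\}$ with $R^is_0\in W_{n(i)}$, and set $s=R^is_0$ and $n=n(i+1)$. Then $s\in W_{n+2B}$.

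Let $i<j\le i+B$. If $j\le l$, then $R^js_0\notin W_{n(j)}$, and if $j>l$, then $R^js_0\notin W_m$. In each case the set in question contains $W_n$.
\end{proof}

We regard each orbit of $R$ as a row of cells, with $Rs$ to the right of $s$. A cell holds either a separator $\#$ or a tape symbol of $\M$, the latter possibly together with a head in some state. At time $0$, the cells in $W_0$ hold $\#$ and all others are blank. A head in the initial state is placed on each cell of $RW_0=[\frac32,\frac{15}8)$, an arc disjoint from $W_0$. The step from time $n$ to time $n+1$ has two phases.
\begin{enumerate}
\item[(i)] Every head that has not halted executes one instruction, unless this would move it onto a separator, in which case it waits.
\item[(ii)] Every separator outside $W_n$ moves one cell to the right and overwrites that cell. A vacated cell becomes blank unless another separator moves into it.
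\end{enumerate}

\begin{lemma}\label{run}
If $\M$ does not halt, no head ever halts. If $\M$ halts, there is a halted head at some time $n\ge2$.
\end{lemma}

\begin{proof}
Consider the words between consecutive separators. We claim that each contains at most one head, and that a word with a head, followed by infinitely many blanks, is a final segment of a configuration in the run of $\M$. This holds at time $0$, and phase (i) preserves it. Separators may merge but never pass each other. So each word after phase (ii) arises from a single earlier word by possibly appending a blank and then possibly deleting the first letter. This also preserves the claim, and the first assertion follows.

Suppose that $\M$ halts within $B$ steps and visits only the first $B$ cells. Take $s$ and $n$ from Lemma \ref{walls}. The separator at $s$ does not move up to time $n+2B$, so the word to its right keeps its first letter and its head. From time $n$ on, every separator in $Rs,\dots,R^Bs$ moves at each step. These cells are therefore free of separators from time $n+B$ to time $n+2B$. The head does not wait during that period, so it has halted by time $n+2B$.
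\end{proof}

Let $\tau_n(s)$ record the content of the cell $s$ at time $n$, and whether $s$ belongs to $W_n$ and to $K_n$. Phase (i) does not move separators, so $\tau_{n+1}(s)$ is obtained from $\tau_n(R^{-1}s)$, $\tau_n(s)$ and $\tau_n(Rs)$ by a fixed rule. We define the rule arbitrarily on triples that never occur. By induction, $\tau_n$ is a computable right-continuous step function on $\mathbb{S}$.

From now on, let $(c_1,\dots,c_5)=(\frac12,\frac34,\frac38,\frac23,\frac13)$.

\begin{lemma}\label{scaling}
One can compute a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, a subset $\Sigma_H$ and a map $\Psi\colon\Sigma^5\to\Sigma$ with the following property. For every even $p\ge2$, with $c_0=2^{-p-1}$, there is a function $\sigma\colon(0,1)\to\Sigma$ such that
\begin{enumerate}
\item on $[\varepsilon,1)$, for rational $0<\varepsilon<1$, it is a step function computable from $\M$, $p$ and $\varepsilon$;
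\item $\sigma(c_0t)=\Psi(\sigma(c_1t),\dots,\sigma(c_5t))$ for all $t\in(0,1)$;
\item $\sigma^{-1}(\Sigma_H)$ contains a subinterval of $(0,c_0)$ if $\M$ halts, and is empty otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that $x\in[2^{-\ell-1},2^{-\ell})$ has level $\ell$, and put
\[
\sigma(x)=\bigl(\tau_{\lfloor\ell/p\rfloor}(x),\ \ell\bmod2\bigr).
\]
Let $\Sigma_H$ consist of the letters that contain a halted head. Then (1) is clear. Lemma \ref{run} gives (3), since times $n\ge2$ correspond to $x<2^{-2p}$.

For (2), let $x=t/2$. Exactly one of $\frac32x$ and $\frac34x$ has the same level as $x$, and the level of the other has the opposite parity. Both represent $Rx$. The same holds for $\frac43x$ and $\frac23x$, which represent $R^{-1}x$. So the five letters $\sigma(c_it)$ determine $\tau_n$ at $R^{-1}x$, $x$ and $Rx$, where $n=\lfloor\ell/p\rfloor$. They therefore determine $\sigma(2^{-p}x)=(\tau_{n+1}(x),\ell\bmod2)$, by a rule independent of $p$.
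\end{proof}

Since $\Sigma$ does not depend on $p$, we can fix $p$ so large that
\begin{equation}\label{kappa}
\kappa:=1-2c_0\sum_{i=1}^5\frac{|\Sigma|^{5-i}}{c_i}>0 .
\end{equation}

\subsection{The network}

Let $\Omega=\Sigma^5$. For $\omega=(\omega_1,\dots,\omega_5)\in\Omega$, write $\omega_0=\Psi(\omega)$. Put $\omega(t)=(\sigma(c_1t),\dots,\sigma(c_5t))$, so that $\omega(t)_i=\sigma(c_it)$ for $0\le i\le5$.

Let $V$ be the disjoint union of $\Sigma$, $\Omega$ and $\{\top,\bot\}$. Choose pairwise disjoint closed rational arcs $J_v\subseteq\T$, $v\in V$, of equal length. Let $I_v$ be the closed middle third of $J_v$, with increasing affine parametrization $t\mapsto\pt vt$, $t\in[0,1]$. The following affine maps are called \emph{links}:
\[
\begin{array}{lll}
\text{(L1)}&\pt\omega t\mapsto\pt{\omega_i}{c_it}&(\omega\in\Omega,\ 0\le i\le5),\\[2pt]
\text{(L2)}&\pt\omega t\mapsto\pt\top t&(\omega\in\Omega),\\[2pt]
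\text{(L3)}&\pt\bot t\mapsto\pt a{c_0t}&(a\in\Sigma),\\[2pt]
\text{(L4)}&\pt\omega t\mapsto\pt\bot t&(\omega\in\Omega,\ \omega_0\in\Sigma_H).
\end{array}
\]
The network has two kinds of maps.

\medskip\noindent\emph{Main maps.}
Choose pairwise disjoint closed rational arcs $T_e\subseteq(\intr J_\top)\setminus I_\top$, one for each link $e$. If $e$ has domain $I_v$, extend it to an orientation-preserving polygonal homeomorphism $\phi_e$ of $\T$ as follows. Map $\T\setminus\intr J_v$ affinely onto $T_e$, and interpolate affinely on the two remaining arcs. Since $v\ne\top$, the arc $\T\setminus\intr J_v$ is contracted into itself. So $\phi_e$ has a rational fixed point.

\medskip\noindent\emph{Auxiliary maps.}
The open sets $\phi_e^{-1}(\intr J_\top)\supseteq\T\setminus J_v$ cover $\T$. So do the open sets $\phi_e(\intr J_\bot)=\T\setminus T_e$, with $e$ of type (L3). Hence, for each main map $\phi$, we can compute a subdivision of $\T$ into closed rational arcs $I$ such that
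\begin{itemize}
\item some main map takes a closed arc $I^-\subseteq\intr J_\bot$ affinely onto $I$;
\item $\phi$ is affine on $I$;
\item some main map takes $\phi(I)$ affinely onto a closed arc $I^+\subseteq\intr J_\top$.
\end{itemize}
For each such pair $(\phi,I)$, add a polygonal homeomorphism that is the identity outside $J_\bot$ and takes $I_\bot$ affinely onto $I^-$. Add another that is the identity outside $J_\top$ and takes $I^+$ affinely onto $I_\top$. We obtain a chain of increasing affine bijections
\begin{equation}\label{route}
I_\bot\longrightarrow I^-\longrightarrow I\stackrel{\phi}{\longrightarrow}\phi(I)\longrightarrow I^+\longrightarrow I_\top,
\end{equation}
which we call a \emph{route}. Its composition is $\pt\bot t\mapsto\pt\top t$.

For $v\in\{\top,\bot\}$ and $d\in\{0,1\}$, add also a \emph{halving map}. This is a polygonal homeomorphism that is the identity outside $J_v$ and sends $\pt vt$ to $\pt v{(t+d)/2}$. Finally, add the inverse of each auxiliary map as a further map of the network. All auxiliary maps have rational fixed points.

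\medskip\noindent\emph{The function $b$.}
We define a flow $w^0\ge0$ and put $b=\partial w^0$. On an auxiliary map $\phi$ let $w^0=1$, and on its added inverse let $w^0=\phi_*1$. Each such pair has divergence zero. On the main maps, $w^0$ vanishes except for the following amounts, where $t\in(0,1)$.
\begin{itemize}
\item The point $\pt{\omega(t)}t$ sends $1$ along (L1) with $i=0$, and $1$ along (L2).
\item For $\omega\ne\omega(t)$, the point $\pt\omega t$ sends $2$ along (L1), using the least $i\ge1$ with $\omega_i\ne\sigma(c_it)$.
\item The point $\pt\bot t$ sends $\kappa$ along (L3) for every $a\ne\sigma(c_0t)$.
\end{itemize}

Although $w^0$ depends on the entire computation, its divergence does not. Indeed, $b=2$ on each $I_\omega$, $b=-1$ on $I_\top$, $b=(|\Sigma|-1)\kappa$ on $I_\bot$, and $b=0$ outside the arcs $I_v$. It remains to consider $\pt as$ with $a\in\Sigma$. If $a\ne\sigma(s)$, $i\ge1$ and $s<c_i$, then exactly $|\Sigma|^{5-i}$ of the points $\pt\omega{s/c_i}$ send mass to it along their $i$-th links. If $a=\sigma(s)$, none does. Therefore
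\[
-b(\pt as)=
\begin{cases}
\dfrac{1}{c_0}\,\chi_{(0,c_0)}(s)&\text{if }a=\sigma(s),\\[10pt]
\dfrac{\kappa}{c_0}\,\chi_{(0,c_0)}(s)+\displaystyle\sum_{i=1}^5\frac{2|\Sigma|^{5-i}}{c_i}\,\chi_{(0,c_i)}(s)&\text{if }a\ne\sigma(s).
\end{cases}
\]
For $s<c_0$, both expressions equal $1/c_0$ by \eqref{kappa}. On $[c_0,1)$ we can compute $\sigma$ by Lemma \ref{scaling}(1). Thus $b$ is a step function computable from $\M$, and the network is complete.

\subsection{Verification of the three properties}

One more lemma is needed. It will let us move mass from an essentially dense set into a small interval, using a flow whose possible values do not depend on the interval. Let $\theta(t)=2t\bmod1$.

\begin{lemma}\label{sparse}
For every nonempty open interval $H\subseteq(0,1)$ there are Borel sets $E,P\subseteq[0,1)$, with $E$ essentially dense, such that
\[
\chi_P=\chi_E+\chi_{P\setminus H}\circ\theta .
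\]
\end{lemma}

\begin{proof}
Enumerate the rational open subintervals of $(0,1)$. In the $j$-th one we choose a set $E_j$ of positive measure, together with an integer $k_j\ge1$. We require that $\theta^{k_j}E_j\subseteq H$, and that all the sets $\theta^kE_j$, for $j\ge1$ and $0\le k<k_j$, be compact, nowhere dense and pairwise disjoint.

At stage $j$, the union $D$ of the earlier sets is closed and nowhere dense, and each $\theta^{-k}D$ is nowhere dense. By Baire's theorem, the $j$-th interval contains an irrational $t$ whose orbit is dense and avoids $D$. Choose $k_j\ge1$ with $\theta^{k_j}t\in H$. The points $\theta^kt$ are distinct, and each $\theta^k$ is affine near $t$. So any compact nowhere dense set of positive measure in a small enough neighborhood of $t$ serves as $E_j$.

Let $E=\bigcup_jE_j$. Let $P$ be the set of $t$ for which there is a $k\ge0$ with $\theta^kt\in E$ and $\theta^it\notin H$ for $1\le i\le k$. Separating $k=0$ from $k\ge1$ gives $P=E\cup\theta^{-1}(P\setminus H)$. This union is disjoint. Indeed, if $t\in E_j$ and $\theta t,\dots,\theta^kt\notin H$ with $k\ge1$, then $k<k_j$, and so $\theta^kt\notin E$.
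\end{proof}

\begin{proof}[Proof of Proposition \ref{network}]
We specify $Q$ at the end.

1. The flow $w^0$ is a solution by the definition of $b$.

2. Suppose that $\M$ halts. By Lemma \ref{scaling}, there is an open interval $H$ on which $\omega(t)$ has a constant value $\omega^*$ with $\omega^*_0\in\Sigma_H$. Take $E$ and $P$ from Lemma \ref{sparse}. Define a signed flow $u$, zero except for the following amounts:
\begin{itemize}
\item $\pt\top t$ sends $\frac12\chi_{P\setminus H}(t)$ along each of its two halving maps;
\item $\pt\bot t$ sends $-\frac12\chi_{P\setminus H}(t)$ along each of its two halving maps;
\item $\pt{\omega^*}t$ sends $-\chi_{P\cap H}(t)$ along (L2) and $\chi_{P\cap H}(t)$ along (L4).
\end{itemize}
Then $w^0+u\ge0$, because $w^0=1$ wherever $u$ is negative. On $I_\top$, in the coordinate $t$,
\[
\partial u=\chi_{P\setminus H}-\chi_{P\setminus H}\circ\theta+\chi_{P\cap H}=\chi_E .
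\]
Likewise $\partial u=-\chi_E$ on $I_\bot$, and $\partial u=0$ elsewhere.

Number the routes $1,\dots,k$. Let $r^l\ge0$ be the flow that starts with the density $\chi_E$ on $I_\bot$ and pushes it successively through the five maps of the $l$-th route \eqref{route}. It arrives as the density $\chi_E$ on $I_\top$, so $\partial r^l=-\partial u$. Put
\begin{equation}\label{full}
w=w^0+\frac12u+\frac1{2k}\sum_{l=1}^kr^l .
\end{equation}
Then $\partial w=b$ and $w\ge\frac12w^0+\frac1{2k}\sum_lr^l\ge0$. On the auxiliary maps and their inverses, $w$ is positive everywhere. On a main map $\phi$, the route of $(\phi,I)$ makes $w$ positive on an affine copy of $E$ that is essentially dense in $I$. These arcs $I$ cover $\T$.

3. Suppose that $\M$ does not halt, and let
\[
A=J_\top\cup\{\pt{\sigma(t)}t\colon0<t<1\}\cup\{\pt{\omega(t)}t\colon0<t<1\}.
\]
The auxiliary maps and their inverses take $A$ onto itself, since $J_\top\subseteq A$ and $J_\bot\cap A=\emptyset$. Consider a main map whose link has domain $I_v$. The set $A\setminus I_v$ lies outside $J_v$ and is mapped into $J_\top$. The links (L1) and (L2) send $\pt{\omega(t)}t$ to the points $\pt{\sigma(c_it)}{c_it}$ and $\pt\top t$ of $A$. The domain of (L3) misses $A$. The domains of (L4) miss $A$ because $\sigma$ never takes a value in $\Sigma_H$. Hence every map $\phi_j$ of the network takes $A$ into $A$, and
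\[
\int_Ab\,d\lambda=\int_A\partial w^0\,d\lambda=-\sum_j\int_{\phi_j^{-1}(A)\setminus A}w^0_j\,d\lambda .
\]
The right side is zero: along a main map, $w^0$ sends mass from outside $A$ only to points $\pt as$ with $a\ne\sigma(s)$, which are also outside $A$. Moreover, the main map of any link (L2) takes $\intr J_\bot\subseteq\intr(\T\setminus A)$ into $\intr J_\top\subseteq\intr A$.

It remains to compute $Q$. The values of $w^0$ are among $0$, $1$, $2$, $\kappa$ and the reciprocals of the slopes of the auxiliary maps. Those of $u$ are among $0$, $\pm\frac12$ and $\pm1$. Each value of $r^l$ is a sum of at most five numbers $\lambda(I_\bot)/\lambda(I')$, with $I'$ an arc of the route. None of these finite lists depends on $H$, $E$ or $P$. So, without knowing whether $\M$ halts, we can compute a finite set $Q$ containing the values of $w^0$ and all possible values of \eqref{full}.
\end{proof}

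\end{document}
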